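# The Value of Forward-Looking Views: A Sharp Bound and Arbitrary Dependence on Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic factor model of Abdelhakmi and Lim (2025a), a noisy view about future factor values never hurts on average, and in their experiments it helps less as risk aversion grows. We determine how far such statements can be strengthened for unconstrained CRRA investors with risk aversion $\gamma\ge1$. A Gaussian view carrying $\mathcal I$ nats raises log certainty-equivalent wealth by at most $\rho^2\mathcal I/(\rho^2+\gamma(1-\rho^2))$, where $\rho$ is the largest canonical correlation between factor and asset shocks. The constant is sharp. Below this ceiling, the dependence on risk aversion is arbitrary. For $0<\rho<1$, every continuous function from $[1,\infty]$ to $[0,1]$ is uniformly approximated by the fraction of the ceiling that a single view earns in some one-asset market. The stock can be a geometric Brownian motion independent of the view. Alternatively, the view can be exactly worthless to the logarithmic investor and nearly as valuable as possible for all $\gamma$ above any chosen $\gamma_0>1$. For a single view we also characterize, up to closure, the values attainable jointly at any finite set of risk aversions and noise levels. The examples use many fast factors and are not calibrated to data.

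**Keywords:** Dynamic factor model, forward-looking views, value of information, intertemporal hedging, Riccati equation, non-canonical representation.

## 1 Introduction

An investor who is offered a forecast of next year's inflation or earnings must decide what to pay for it. Abdelhakmi and Lim (2025a) give a model in which this question can be posed. Expected returns are affine in mean-reverting factors, and an expert reports a noisy observation of the factors at the horizon. They derive the optimal portfolio and prove that the view has nonnegative value on average (their Proposition 5.1). They also show that it has no effect on the portfolio when all factor shocks are uncorrelated with asset shocks. In their experiments (Section 7.1), the gain rises with this correlation and falls with risk aversion.

These findings suggest several stronger statements. Perhaps a view must be correlated with prices to be valuable. Perhaps its value decreases with risk aversion, or can be estimated from its value to the logarithmic investor. We show that all three are false, by a wide margin. We identify the constraints that the model places on the value of a single view and construct markets that approximate everything those constraints allow.

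### Summary of contributions

Throughout, views are Gaussian, trading is frictionless and unconstrained, and $\gamma\ge1$.

1. We give a formula for the ex ante value of views and deduce that it is at most $\kappa\,\mathcal I$, where $\kappa=\rho^2/(\rho^2+\gamma(1-\rho^2))$. The bound holds for all dimensions, horizons and factor loadings. For a single view we also obtain an integral representation in the noise level (Theorem 3.3).

2. We introduce an operation that adds one factor to a market without changing the joint law of prices, existing factors and views. We compute its effect on the value exactly (Proposition 4.3). It yields two-factor markets that approach the bound and in which the value is hump-shaped in $\gamma$. With one factor, the value is always nonincreasing in $\gamma$.

3. Our main result is a converse to the integral representation (Theorem 5.1). Every continuous weight in that representation is realized, to any accuracy, by one view in a one-asset market. The approximation is uniform over noise levels bounded away from zero. It is uniform over all $\gamma\ge1$ if $0<\rho<1$, and over bounded ranges of $\gamma$ if $\rho=1$.

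4. In these examples the stock can be a geometric Brownian motion independent of the view. If the target value vanishes at $\gamma=1$, we can instead make the view independent of the asset shocks. It then leaves the conditional price dynamics unchanged and earns its entire value through hedging.

### Literature review

The link between information and logarithmic growth goes back to Kelly (1956) and Barron and Cover (1988). In continuous time, Pikovsky and Karatzas (1996), Amendinger et al. (1998) and Ankirchner et al. (2006) express the additional logarithmic utility through the information drift and through mutual information. The case $\gamma=1$ of our bound follows readily from their work. Correlation appears as an exchange rate between information and growth in Erkip and Cover (1998). Rice (2026) states the identity between value and mutual information in the static Gaussian model with exponential utility.

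For power utility, the monetary value of initial information is studied in complete markets by Amendinger et al. (2003), Liu et al. (2010) and Chau et al. (2020). We use their notion of value. Gabih et al. (2024) value expert opinions about a hidden current drift, and Abdelhakmi and Lim (2025b) treat forward-looking views on returns.

It is classical that the value of information need not be monotone in risk aversion in general decision problems (Hilton, 1981). It is also known that a signal useless by itself can be valuable together with another (Börgers et al., 2013). In the opposite direction, Cabrales et al. (2013) single out the logarithmic investor, and hence entropy, as the benchmark for ranking information in a static investment problem. We know of no earlier description of which dependences on risk aversion can occur in a linear Gaussian market.

Several of our tools are borrowed. The linear-quadratic form of the portfolio problem is standard (Kim and Omberg, 1996), and the constant $1-(1-1/\gamma)\rho^2$ is the distortion of Zariphopoulou (2001). The transformation in Lemma 4.2 is a non-canonical representation of Brownian motion (Hida, 1960), the continuous-time version of a Blaschke factor (Lippi and Reichlin, 1994). Steering a continuum of systems by polynomial approximation in their parameter is an idea from ensemble control (Li and Khaneja, 2006). The new observation is that each Blaschke factor acts on a view as a reflection whose angle depends on risk aversion.

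### Outline

Section 2 sets up the model and Section 3 gives the upper bound. Section 4 introduces leading indicators. Section 5 uses them to characterize the attainable values, and Section 6 concludes. Proofs are in the Appendix.

### Notation

We write $e_i$ for the canonical basis vectors, $\preceq$ for the semidefinite order, and $\varphi_D$ for the $\mathcal N(0,D)$ density. The norm $\|\cdot\|$ is that of $L^2[0,T]$. The remaining time is $\tau=T-t$, and a prime denotes $d/d\tau$.

## 2 Model Setup

### 2.1 Financial Market

There are $d$ factors, $N$ risky assets and a risk-free rate $r_f$. With $W$ a standard $N'$-dimensional Brownian motion independent of $X(0)$,

$$
dX=\Theta(\mu-X)\,dt+L\,dW,\qquad dS=\operatorname{diag}(S)\big((\alpha+\beta X)\,dt+L^S dW\big).
$$

The investor observes $X(0)$ and $W$. Put $\Sigma^X=LL^\top$, $\Sigma^S=L^S(L^S)^\top$ and

$$
\sigma=(\Sigma^S)^{-1/2}L^S,\qquad \Lambda=(\Sigma^S)^{-1/2}\beta,\qquad \Pi=\sigma^\top\sigma .
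$$

Thus $\Pi$ is the orthogonal projection onto the traded shocks. The *correlation of the market* is the least $\rho\in[0,1]$ such that

$$
L\Pi L^\top\preceq\rho^2\,\Sigma^X. \tag{1}
$$

It is the largest canonical correlation between $L\,dW$ and $L^SdW$.

### 2.2 Expert Views

At time $0$ an expert reports $Y=PX(T)+\epsilon\in\mathbb R^K$, where $\epsilon\sim\mathcal N(0,\Omega)$ is independent of $(X(0),W)$. We keep the standing assumption of Abdelhakmi and Lim (2025a).

**Assumption 2.1.** The matrices $\Sigma^X$, $\Sigma^S$ and $\Omega$ are positive definite, and the eigenvalues of $\Theta$ have positive real parts.

Let $\Sigma^P=\mathbb V[PX(T)\mid X(0)]$. The mutual information between $Y$ and $X(T)$, given $X(0)$, is

$$
\mathcal I(\Omega)=\tfrac12\log\det(I+\Omega^{-1}\Sigma^P).
$$

A view is *normalized* if $K=1$ and $\Sigma^P=1$. In that case $\Omega$ is the noise-to-signal ratio and $\mathcal I(\Omega)=\frac12\int_0^1 ds/(\Omega+s)$.

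### 2.3 The Value of a View

Let $U(z)=z^{1-\gamma}/(1-\gamma)$ for $\gamma>1$ and $U(z)=\log z$ for $\gamma=1$. A policy is a progressively measurable vector $\pi$ of wealth fractions with $\int_0^T|\pi|^2dt<\infty$ almost surely. Given initial wealth $z$ and $X(0)=x$, let $V_0(z,x)$ be the optimal expected utility of terminal wealth without the view. Let $V(z,x;y)$ be the optimum given $Y=y$. The *value* $\Delta=\Delta(\gamma,\Omega)$ is defined by

$$
\mathbb E\big[V(z,x;Y)\mid X(0)=x\big]=V_0(e^{\Delta}z,x).
$$

The investor would give up the fraction $1-e^{-\Delta}$ of her wealth to hear the view. We will see that $\Delta$ does not depend on $(z,x)$.

## 3 An Upper Bound on the Value of Views

Put $q=1-1/\gamma$ and $G=I-q\Pi$. Let $M(\tau)$ solve

$$
M'=q\Lambda^\top(\Lambda-\sigma L^\top M)-\Theta^\top M+MF,\qquad M(0)=0, \tag{2}
$$

where

$$
C=GL^\top M+q\sigma^\top\Lambda,\qquad F=-\Theta-LC .
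$$

With $\Theta_q=\Theta+qL\sigma^\top\Lambda$, equation (2) reads

$$
M'=q\Lambda^\top\Lambda-\Theta_q^\top M-M\Theta_q-MLGL^\top M .
$$

This is the no-views Riccati equation of Abdelhakmi and Lim (2025a), with $M(\tau)=-A_0(T-\tau)$ in their notation. For $q\in[0,1]$, the matrices $q\Lambda^\top\Lambda$ and $LGL^\top$ are positive semidefinite. The equation therefore has a unique symmetric solution on $[0,T]$ (Abou-Kandil et al., 2003, Chapter 4), which depends continuously on $q$ and the coefficients.

Define the *response* $b_q$ of the view and the matrix $D$ by

$$
\psi'=F^\top\psi,\quad \psi(0)=P^\top,\qquad b_q=L^\top\psi,\qquad D(\tau)=\Omega+\int_0^\tau b_q^\top G\,b_q\,ds. \tag{3}
$$

The response is linear in $P$ and does not depend on $\Omega$. It is defined even when $\Sigma^X$ is singular. At $q=0$ we have $b_0=L^\top e^{-\Theta^\top\tau}P^\top$, so $\int_0^Tb_0^\top b_0\,d\tau=\Sigma^P$.

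**Proposition 3.1.** *Under Assumption 2.1, for every $\gamma\ge1$,*

$$
\Delta(\gamma,\Omega)=\frac1{2\gamma}\int_0^T\operatorname{Tr}\big(D^{-1}b_q^\top\Pi\, b_q\big)\,d\tau. \tag{4}
$$

Only the traded part $\Pi b_q$ of the response earns money. The next lemma limits the total size of the response.

**Lemma 3.2.** *The matrix $\int_0^Tb_q^\top Gb_q\,d\tau$ is nonincreasing in $q\in[0,1)$. In particular, it is $\preceq\Sigma^P$.*

**Theorem 3.3.** *Suppose Assumption 2.1 holds, let $\gamma\ge1$, and set*

$$
\kappa(\gamma)=\frac{\rho^2}{\rho^2+\gamma(1-\rho^2)} .
$$

1. *For any number of views, $0\le\Delta(\gamma,\Omega)\le\kappa(\gamma)\,\mathcal I(\Omega)$.*

2. *For a normalized view there is a measurable function $h(\gamma,\cdot):[0,1]\to[0,1]$ such that*
$$
\Delta(\gamma,\Omega)=\frac{\kappa(\gamma)}2\int_0^1\frac{h(\gamma,s)}{\Omega+s}\,ds\qquad\text{for all }\Omega>0. \tag{5}
$$

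3. *If $\beta=0$, or if equality holds in (1), then $\Delta$ is nonincreasing in $\gamma$. Equality holds in (1) when $d=1$ and when $N'=N$.*

The proofs are in Appendix A. Part 3 covers the cases in which the expected comparative statics are correct: no predictability, one factor, or a complete market.

## 4 Leading Indicators

### 4.1 Adding a Factor without Changing the Law of the Market

**Definition 4.1.** Fix a unit vector $v\in\mathbb R^{N'}$ and a speed $a>0$. To *add the leading indicator $(v,a)$* to a market, take a Brownian motion $\widehat W$ and $\zeta(0)\sim\mathcal N(0,1/(2a))$, independent of each other and of $X(0)$. Set

$$
d\zeta=-a\zeta\,dt-v^\top d\widehat W,\qquad dW=d\widehat W+2av\,\zeta\,dt,
$$

and drive $X$ and $S$ by this $W$. The new market has factors $(X,\zeta)$ and Brownian motion $\widehat W$.

The new market has the form of Section 2, with the same $\alpha$ and $\sigma$ and with

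$$
\widehat\Theta=\begin{pmatrix}\Theta&-2aLv\\0&a\end{pmatrix},\quad
\widehat L=\begin{pmatrix}L\\-v^\top\end{pmatrix},\quad
\widehat\Lambda=\begin{pmatrix}\Lambda&2a\sigma v\end{pmatrix},\quad
\widehat P=\begin{pmatrix}P&0\end{pmatrix}. \tag{6}
$$

Since $d\zeta=a\zeta\,dt-v^\top dW$, we have $\zeta(t)=\int_t^\infty e^{-a(s-t)}v^\top dW(s)$. The indicator thus anticipates the old shocks in direction $v$ by a time of order $1/a$. Both the investor with the view and the investor without it observe $\zeta$.

**Lemma 4.2.** *The process $W$ is a standard Brownian motion in its own filtration and is independent of $X(0)$. Adding an indicator therefore leaves the joint law of $(X,S,Y)$ unchanged.*

The response, however, does change.

**Proposition 4.3.** *Let $K=1$, and let $C$ and $F$ be those of the old market. Define $p$, $\tilde v$ and $\delta>0$ by*

$$
p'=(F^\top-aI)p-C^\top v,\quad p(0)=0,\qquad \tilde v=v+L^\top p,
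$$

$$
\delta'=-2a\delta+\tilde v^\top G\tilde v,\qquad\delta(0)=\frac1{2a}.
$$

*After the indicator $(v,a)$ is added, the response is $\mathcal R_qb_q$, where*

$$
(\mathcal R_q b)(\tau)=b(\tau)-\frac{\tilde v(\tau)}{\delta(\tau)}\int_0^\tau e^{-a(\tau-s)}\,\tilde v(s)^\top G\,b(s)\,ds. \tag{7}
$$

*Suppose that $v^\top Gv>0$ for all $q$ in a compact set $Q\subset[0,1]$. Then, as $a\to\infty$,*

$$
\mathcal R_qb\longrightarrow b-2v\,\frac{v^\top Gb}{v^\top Gv}\quad\text{in }L^2[0,T], \tag{8}
$$

*uniformly for $q\in Q$ and $b$ in a compact subset of $L^2$.*

The proofs are in Appendix B. The limit (8) is the reflection along $v$ for the inner product $G$. This inner product depends on $\gamma$, so different investors see different reflections.

### 4.2 Reflections in a Plane

Fix $\rho\in(0,1]$. A *passive market* has one asset, with

$$
\beta=0,\qquad L^S=\sigma=\rho\, e_1^\top+\sqrt{1-\rho^2}\,e_3^\top,
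$$

and factors $dX_k=-\theta_kX_k\,dt+\ell_k^\top dW$ started at zero, where $\theta_k>0$. Its stock is a geometric Brownian motion. Its response is $\sum_kP_ke^{-\theta_k\tau}\ell_k$ for every $q$.

Put $u=\sqrt{1-q\rho^2}$, so that $\rho^2/\gamma=\kappa u^2$. For any market with this $\sigma$ and a scalar view with $e_3^\top b_q=0$, formula (4) becomes

$$
\Delta=\kappa\,\mathcal E_q(b_q),\qquad
\mathcal E_q(b):=\frac12\int_0^T\frac{u^2\,(e_1^\top b(\tau))^2}{\Omega+\int_0^\tau b^\top Gb\,ds}\,d\tau. \tag{9}
$$

On the plane $E=\operatorname{span}(e_1,e_2)$ we have $x^\top Gx=u^2x_1^2+x_2^2$. The unit vector at angle $\vartheta$ in this metric is

$$
\mathbf n_q(\vartheta)=u^{-1}\sin\vartheta\;e_1+\cos\vartheta\;e_2 .
$$

A direction $v\propto ce_1+e_2$ has angle $\arctan(cu)$. Reflection along it therefore acts on angles by

$$
\vartheta\longmapsto\pi+2\arctan(cu)-\vartheta. \tag{10}
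$$

For a scalar function $\phi$, integrating (9) gives

$$
\mathcal E_q\big(\phi\,\mathbf n_q(\vartheta)\big)=\tfrac12\sin^2\vartheta\,\log\big(1+\|\phi\|^2/\Omega\big).
$$

**Example 4.4 (Two factors).** Start from the passive market with the single factor $dX=-X\,dt+dW_2$ and a view on $X(T)$. The view is independent of the stock and has value zero. Now add one indicator with $v\propto ce_1+e_2$, where $c\ne0$. The new market satisfies Assumption 2.1 and has correlation $\rho$. By Lemma 4.2, the view is still independent of the stock. By (8), (9) and (10),

$$
\lim_{a\to\infty}\frac{\Delta(\gamma,\Omega)}{\kappa(\gamma)\,\mathcal I(\Omega)}=\frac{4c^2u^2}{(1+c^2u^2)^2}.
$$

For any $\gamma_0\ge1$, we can choose $c$ so that $cu=1$ at $\gamma_0$, and the limit then equals $1$ there. Hence the constant $\kappa$ cannot be lowered for any $\gamma$, $\rho$ or level of information.

When $\rho=1$, this choice is $c=\sqrt{\gamma_0}$, and

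$$
\lim_{a\to\infty}\Delta(\gamma,\Omega)=\frac{4\gamma\gamma_0}{(\gamma+\gamma_0)^2}\;\mathcal I(\Omega).
$$

The value peaks at the prescribed risk aversion. By Theorem 3.3(3), this is impossible with one factor.

## 5 The Attainable Values

We now show that the weight $h$ in (5) is subject to no further constraint.

**Theorem 5.1.** *Fix $T>0$, $\rho\in(0,1]$ and $\bar\gamma\in(1,\infty]$, with $\bar\gamma<\infty$ if $\rho=1$. Let $h:[1,\bar\gamma]\times[0,1]\to[0,1]$ be continuous, and let $\Omega_0,\varepsilon>0$.*

*There is a one-asset market with correlation $\rho$ that satisfies Assumption 2.1, and a normalized view, such that*

$$
\left|\Delta(\gamma,\Omega)-\frac{\kappa(\gamma)}2\int_0^1\frac{h(\gamma,s)}{\Omega+s}\,ds\right|\le\varepsilon\,\kappa(\gamma)\,\mathcal I(\Omega) \tag{11}
$$

*for all finite $\gamma\in[1,\bar\gamma]$ and all $\Omega\ge\Omega_0$. The market and view can be chosen to satisfy the following property as well.*

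**(a)** *The stock $S$ has the law of a geometric Brownian motion, and the process $PX$ is independent of $S$.*

*If $h(1,\cdot)=0$, they can be chosen to satisfy the following property instead.*

**(b)** *The process $PX$ is independent of the asset shocks $L^SW$. Conditioning on the view leaves the coefficients $\alpha,\beta$ of the price equation unchanged, and $\Delta(1,\Omega)=0$.*

The proof is in Appendix C. By (10), two indicators rotate the response through the angle $2\arctan(cu)$. Sums of such angles approximate every continuous function of $u$, which gives control over $\gamma$. To control the dependence on $s$, we make the response oscillate at a different frequency in each part of the horizon. An indicator acts only on frequencies below its own speed, so each part can be given its own rotation.

**Corollary 5.2.** *Let $T,\rho,\bar\gamma,\Omega_0,\varepsilon$ be as in Theorem 5.1. Each statement below holds in some one-asset market with correlation $\rho$, for all $\Omega\ge\Omega_0$ and all finite $\gamma$ in the stated range.*

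1. *For any given continuous $f:[1,\bar\gamma]\to[0,1]$, there is a view satisfying (a) with*
$$
\left|\frac{\Delta(\gamma,\Omega)}{\kappa(\gamma)\,\mathcal I(\Omega)}-f(\gamma)\right|\le\varepsilon\qquad\text{on }[1,\bar\gamma].
$$

2. *For any given $\gamma_0\in(1,\bar\gamma)$, there is a view satisfying (b) with*
$$
\Delta(1,\Omega)=0\qquad\text{and}\qquad\Delta(\gamma,\Omega)\ge(1-\varepsilon)\,\kappa(\gamma)\,\mathcal I(\Omega)\quad\text{on }[\gamma_0,\bar\gamma].
$$

By part 1, the value can rise and fall any prescribed number of times as $\gamma$ increases. It can also be nearly maximal at $\gamma=1$ and nearly zero beyond any $\gamma_0>1$.

In part 2, $\Omega_0$ is arbitrary. A view that is worthless to the logarithmic investor can therefore be worth an arbitrarily large multiple of wealth to an investor with $\gamma=1.01$. Such a view does not affect the myopic demand, so the gain comes entirely from the hedging demand.

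**Corollary 5.3.** *Fix $T$, $\rho\in(0,1]$ and finitely many pairs $(\gamma_i,\Omega_i)\in[1,\infty)\times(0,\infty)$. Consider the vectors $(\Delta(\gamma_i,\Omega_i))_i$ generated by all markets with correlation $\rho$ satisfying Assumption 2.1, and by all normalized views. Their closure is exactly the set of vectors given by (5) with measurable functions $h(\gamma_i,\cdot):[0,1]\to[0,1]$.*

**Remark 5.4.** The restriction $\Omega\ge\Omega_0$ cannot be dropped. Under (a) or (b), the covariation $\sigma L^\top P^\top$ vanishes, so $|\sigma b_q(\tau)|^2=O(\tau^2)$. On the other hand, $D(\tau)$ is at least a positive multiple of $\tau$. In a fixed market, (4) therefore stays bounded as $\Omega\to0$, while $\mathcal I(\Omega)\to\infty$.

**Remark 5.5.** Property (a) concerns the unconditional law, in which the indicators start at random values that the investor observes. The value $\Delta$ is the same for every realization of these starting values.

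## 6 Conclusion

For a single Gaussian view and $\gamma\ge1$, representation (5) is, up to closure, all that can be said about value across the dynamic factor models with a given correlation. In particular, the value is not determined by the joint law of the view and prices, or by the value to the logarithmic investor. Any stronger comparative statics require further assumptions, such as those in Theorem 3.3(3).

Our examples have many factors, fast mean reversion and large instantaneous Sharpe ratios. They show what the model permits, and they do not contradict the calibrated experiments of Abdelhakmi and Lim (2025a). We do not determine how many factors a given accuracy requires, or what survives under trading costs.

## Appendix A: Section 3

### A.1 Proof of Proposition 3.1

Put $\lambda(x)=(\Sigma^S)^{-1/2}(\alpha+\beta x-r_f\mathbf 1)$ and $\theta=(\Sigma^S)^{1/2}\pi$. Wealth then satisfies

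$$
dZ/Z=(r_f+\theta^\top\lambda)\,dt+\theta^\top\sigma\,dW .
$$

We work given $X(0)=x$ and first take $\gamma>1$.

**Verification.** Suppose that $g(t,x)$ is quadratic in $x$, has coefficients that are $C^1$ on $[0,T]$, and solves

$$
g_t+\nabla g^\top\Theta(\mu-x)+\tfrac12\operatorname{Tr}(\Sigma^X\nabla^2g)+\tfrac12|L^\top\nabla g|^2-\tfrac q2|\lambda+\sigma L^\top\nabla g|^2+(1-\gamma)r_f=0. \tag{12}
$$

We claim that

$$
\sup_\pi\mathbb E\big[U(Z(T))\,e^{g(T,X(T))}\big]=U(z)\,e^{g(0,x)}. \tag{13}
$$

Let $\nu=L^\top\nabla g$, and let $Z^*$ be the wealth generated by $\theta^*=(\lambda+\sigma\nu)/\gamma$. Put $\xi=(Z^*)^{-\gamma}e^{g(t,X)}$. Itô's formula and (12) give

$$
d\xi/\xi=-r_f\,dt+\big((I-\Pi)\nu-\sigma^\top\lambda\big)^\top dW .
$$

For every policy, $\xi Z$ is therefore a positive local martingale, and so $\mathbb E[\xi(T)Z(T)]\le\xi(0)z$.

The process $\xi Z^*$ is a stochastic exponential whose integrand is affine in the Gaussian process $X$, with bounded coefficients. Novikov's condition holds on all sufficiently short intervals, so $\xi Z^*$ is a martingale (Karatzas and Shreve, 1991, Corollary 3.5.14).

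By concavity, $U(Z)e^g\le U(Z^*)e^g+\xi(Z-Z^*)$ at time $T$. Taking expectations shows that $Z^*$ is optimal. Since $U(Z^*)e^g=\xi Z^*/(1-\gamma)$, equation (13) follows.

**Without the view.** Equation (12) with terminal value $0$ has a quadratic solution $g_0$. Its Hessian is $-M(\tau)$, and its remaining coefficients solve linear equations. Thus $V_0=U(z)e^{g_0(0,x)}$.

**With the view.** A function $g=g_0+k$ solves (12) if and only if

$$
k_t+\nabla k^\top\big(F(\tau)x+c(\tau)\big)+\tfrac12\operatorname{Tr}(\Sigma^X\nabla^2k)+\tfrac12\nabla k^\top LGL^\top\nabla k=0, \tag{14}
$$

where $c(\tau)$ is a continuous vector determined by $g_0$.

Suppose first that $\Sigma^X$ in the trace is replaced by $LGL^\top$. Then (14) is the backward Kolmogorov equation of a linear diffusion, written for $e^k$. Its solution with terminal value $\log\varphi_\Omega(y-Px)$ is

$$
k_1=\log\varphi_{D(\tau)}\Big(y-\psi(\tau)^\top x-\int_0^\tau\psi^\top c\,ds\Big).
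$$

We have $\Sigma^X-LGL^\top=qL\Pi L^\top$ and $\nabla^2k_1=-\psi D^{-1}\psi^\top$. Hence (14) itself is solved by

$$
k=k_1-\frac q2\int_0^\tau\operatorname{Tr}\big(D^{-1}b_q^\top\Pi b_q\big)\,ds .
$$

Let $p_Y$ be the density of $Y$. Given $Y=y$, the law of $W$ has the positive density $\varphi_\Omega(y-PX(T))/p_Y(y)$ with respect to its prior law. By (13),

$$
V(z,x;y)\,p_Y(y)=V_0(z,x)\,e^{k(0,x)}.
$$

Integrate over $y$ and use $\int e^{k_1}dy=1$. This gives

$$
e^{(1-\gamma)\Delta}=\exp\Big(-\frac q2\int_0^T\operatorname{Tr}\big(D^{-1}b_q^\top\Pi b_q\big)\,d\tau\Big),
$$

which is (4).

**Logarithmic utility.** In the enlarged filtration, $W$ has drift

$$
k(t)=b_0D^{-1}\big(Y-\mathbb E[PX(T)\mid X(t)]\big)
$$

(Abdelhakmi and Lim, 2025a, Section 3). This vector is centered, is independent of $X(t)$, and has covariance $b_0D^{-1}b_0^\top$. The optimal expected utility is $\log z+r_fT+\frac12\mathbb E\int_0^T|\lambda+\sigma k|^2dt$. The gain is therefore $\frac12\mathbb E\int_0^T|\sigma k|^2dt$, which is (4) at $\gamma=1$. ∎

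### A.2 Proof of Lemma 3.2

Let $\Gamma=G^{-1}=I+(\gamma-1)\Pi$. Then $\Gamma C=L^\top M+(\gamma-1)\sigma^\top\Lambda$, and (2) can be written as

$$
M'=(\gamma-1)\Lambda^\top\Lambda-\Theta^\top M-M\Theta-C^\top\Gamma C .
$$

For $w\in L^2$, let $\dot x=-\Theta x+Lw$ with $x(0)=0$, and put $\hat w=w+C(T-t)x$. The map $w\mapsto\hat w$ is a bijection of $L^2$. Integrating the derivative of $x^\top M(T-t)x$, whose boundary values vanish, gives

$$
\int_0^T\big(|w|^2+(\gamma-1)|\sigma w+\Lambda x|^2\big)\,dt=\int_0^T\hat w^\top\Gamma\hat w\,dt .
$$

Since $\dot x=F(T-t)x+L\hat w$, we also have $Px(T)=\int_0^Tb_q(T-t)^\top\hat w\,dt$. Maximizing over $\hat w$ gives, for every $y\in\mathbb R^K$,

$$
y^\top\Big(\int_0^Tb_q^\top Gb_q\,d\tau\Big)y=\max_w\Big\{2y^\top Px(T)-\int_0^T\big(|w|^2+(\gamma-1)|\sigma w+\Lambda x|^2\big)\,dt\Big\}.
$$

The right side is nonincreasing in $\gamma$. ∎

### A.3 Proof of Theorem 3.3

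If $\rho=0$, then $\Delta=0$ by (4), so assume $\rho>0$. By (1), $b_q^\top\Pi b_q\preceq\rho^2b_q^\top b_q$. Therefore

$$
\gamma^{-1}b_q^\top\Pi b_q\preceq\frac{\rho^2}{\gamma(1-q\rho^2)}\,b_q^\top Gb_q=\kappa D'. \tag{15}
$$

**Part 1.** By (4), (15) and Lemma 3.2,

$$
0\le\Delta\le\frac\kappa2\int_0^T\operatorname{Tr}(D^{-1}D')\,d\tau=\frac\kappa2\log\det\big(\Omega^{-1}D(T)\big)\le\kappa\,\mathcal I .
$$

**Part 2.** The function $\psi$ never vanishes and $LGL^\top\succ0$. Hence $s(\tau)=D(\tau)-\Omega$ is strictly increasing. It does not depend on $\Omega$, and $s(T)\le1$ by Lemma 3.2. Define

$$
h(\gamma,s(\tau))=\frac{b_q^\top\Pi b_q}{\gamma\kappa\,b_q^\top Gb_q},
$$

and set $h(\gamma,s)=0$ for $s>s(T)$. By (15), $0\le h\le1$. Changing variables in (4) gives (5).

**Part 3.** If equality holds in (1), then it holds in (15), so $\Delta=\frac\kappa2\log\det(\Omega^{-1}D(T))$. Both factors are nonnegative and nonincreasing in $\gamma$.

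If $\beta=0$, then $b_q=b_0$, and

$$
\gamma D=\gamma\Omega+\int_0^\tau b_0^\top\big(\gamma(I-\Pi)+\Pi\big)b_0\,ds
$$

is nondecreasing in $\gamma$. The claim follows from (4). ∎

## Appendix B: Section 4

### B.1 Proof of Lemma 4.2

The components of $W$ orthogonal to $v$ equal those of $\widehat W$. They are independent of $(\zeta,v^\top\widehat W)$. Along $v$,

$$
v^\top W(t)=-v^\top\widehat W(t)-2\big(\zeta(t)-\zeta(0)\big).
$$

Because $\zeta$ is stationary, this is a centered Gaussian process with stationary increments. Moreover,

$$
\mathbb V[\zeta(t)-\zeta(0)]=\frac{1-e^{-at}}a=-\operatorname{Cov}\big(v^\top\widehat W(t),\,\zeta(t)-\zeta(0)\big).
$$

Its variance is therefore $t$, so it is a Brownian motion. Finally, $W$ is a function of $(\zeta(0),\widehat W)$, which is independent of $X(0)$. ∎

### B.2 Proof of Proposition 4.3

**A particular solution.** Put $\bar M=\operatorname{diag}(M,-2a)$. With the coefficients (6), the associated matrices are

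$$
\bar C=\begin{pmatrix}C&2av\end{pmatrix},\qquad
\bar F=\begin{pmatrix}F&0\\v^\top C&a\end{pmatrix},\qquad
\widehat\Lambda-\sigma\widehat L^\top\bar M=\begin{pmatrix}\Lambda-\sigma L^\top M&0\end{pmatrix}.
$$

Substitute these into the right side of (2). The four blocks are as follows.

- The upper left block is $M'$.
- The upper right block is $0$.
- The lower left block is $2av^\top(q\sigma^\top\Lambda+GL^\top M-C)=0$.
- The lower right block is $2a^2-2a^2=0$.

So $\bar M$ solves the new Riccati equation, with initial value $\operatorname{diag}(0,-2a)$.

**Correcting the initial value.** The matrix $\bar M+B$ solves the same equation if and only if

$$
B'=\bar F^\top B+B\bar F-B\widehat LG\widehat L^\top B .
$$

Let $w=(p^\top,-1)^\top$. Then $w'=(\bar F^\top-aI)w$ and $\widehat L^\top w=\tilde v$. By the equation for $\delta$, the matrix $B=ww^\top/\delta$ solves the displayed equation, and $B(0)=\operatorname{diag}(0,2a)$. Hence

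$$
\widehat M=\bar M+ww^\top/\delta,\qquad \widehat F=\bar F-\widehat LG\tilde v\,w^\top/\delta .
$$

**The response.** Let $\chi'=-a\chi+\tilde v^\top Gb_q$ with $\chi(0)=0$, and put

$$
\widehat\psi=\begin{pmatrix}\psi\\0\end{pmatrix}-\frac{\chi}{\delta}\,w .
$$

Direct computation shows that $\widehat\psi'$ and $\widehat F^\top\widehat\psi$ both equal

$$
\begin{pmatrix}\psi'\\0\end{pmatrix}-\frac\chi\delta\,(w'+aw)-\frac{\tilde v^\top Gb_q}{\delta}\,w+\frac{\chi\,\tilde v^\top G\tilde v}{\delta^2}\,w .
$$

Also $\widehat\psi(0)=\widehat P^\top$. The new response is thus $\widehat L^\top\widehat\psi=b_q-\tilde v\chi/\delta$, which is (7).

**The limit.** The matrices $F$ and $C$ do not depend on $a$ and are bounded on $Q\times[0,T]$. Hence $p=O(1/a)$ and $\tilde v=v+O(1/a)$, uniformly. It follows that

$$
2a\delta(\tau)=e^{-2a\tau}+(1-e^{-2a\tau})\,v^\top Gv+O(1/a).
$$

For large $a$, the function $1/(2a\delta)$ is therefore bounded. For each $\tau>0$ it converges to $1/(v^\top Gv)$, uniformly in $q$.

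Convolution with $ae^{-a\tau}$ is a contraction of $L^2[0,T]$ and converges strongly to the identity. Dominated convergence now gives (8) for each fixed $b$, uniformly in $q$. The operators $\mathcal R_q$ are uniformly bounded for large $a$, so the convergence is uniform on compact sets of $b$. ∎

## Appendix C: Section 5

Let $Q=[0,1-1/\bar\gamma]$. On $Q$, the map $q\mapsto u$ is a homeomorphism onto a compact interval in $(0,1]$. For $x\perp e_3$ we have

$$
u^2|x|^2\le x^\top Gx\le|x|^2. \tag{16}
$$

All approximations below are in $L^2[0,T]$ and are uniform in $q\in Q$.

### C.1 Chains of Indicators

A *chain* is a finite list of indicators with directions in $E$, added in order to a passive market. By Proposition 4.3, it multiplies the response by a product $\mathcal T_q$ of operators of the form (7).

**The operator $\mathcal T_q$ does not depend on the passive factors or on the view.** By (6), the passive factors never enter $\Lambda$ or the drift of an indicator. At each stage, therefore, $M$ vanishes in their rows and columns, $C$ vanishes in their columns, and $p$ vanishes in their coordinates. The remaining blocks solve equations that involve only the indicators. These blocks determine $\tilde v$ and $\delta$.

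The same argument shows that $\tilde v\in E$, so $\mathcal T_q$ preserves $L^2([0,T];E)$. By (7), $\mathcal T_q-I$ is a compact operator that depends norm-continuously on $q$.

**Lemma C.1.** *Finite sums $\sum_j2\arctan(c_ju)$, with $c_j\in\mathbb R$, are dense in $C(Q)$.*

*Proof.* Since $\arctan$ is odd, these sums form an additive group. For odd $j$, the group contains the finite difference

$$
\sum_{i=0}^j(-1)^{j-i}\binom ji\,2\arctan(i\eta u)=2\arctan^{(j)}(0)\,\eta^ju^j+O(\eta^{j+1}),\qquad\eta\to0 .
$$

The derivative $\arctan^{(j)}(0)=\pm(j-1)!$ is nonzero. Integer multiples of this difference therefore approximate any real multiple of $u^j$ as $\eta\to0$. So the closure of the group contains all odd polynomials in $u$. These are dense by the Weierstrass theorem, because $u$ is bounded away from zero. ∎

Let $\operatorname{Rot}_q(\omega)$ be the linear map of $E$ that takes $\mathbf n_q(\vartheta)$ to $\mathbf n_q(\vartheta+\omega)$.

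**Lemma C.2.** *Take a chain $\mathcal T_q$, a function $\omega\in C(Q)$, and finitely many $b^j\in L^2([0,T];E)$. The chain can be extended to a chain $\widetilde{\mathcal T}_q$ such that each $\widetilde{\mathcal T}_qb^j$ is as close as we wish to $\operatorname{Rot}_q(\omega(q))\,\mathcal T_qb^j$.*

*Proof.* By (10), reflection along $e_2$ followed by reflection along $ce_1+e_2$ is $\operatorname{Rot}_q(2\arctan(cu))$. By Lemma C.1, a finite product of reflections approximates $\operatorname{Rot}_q(\omega(q))$.

Add the corresponding indicators one at a time. At each stage the images of the $b^j$, as $q$ ranges over $Q$, form a compact set. By (8), we can choose the next speed to make the next error as small as we wish. The reflections are isometries for $G$, so these errors add up in the norm $(\int b^\top Gb)^{1/2}$. By (16), this norm is equivalent to the $L^2$ norm, uniformly in $q$. ∎

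Divide $[0,T]$ into $m$ consecutive intervals $J_1,\dots,J_m$ of equal length.

**Lemma C.3.** *Let $k\le m$, let $\vartheta_1,\dots,\vartheta_k\in C(Q)$, and let $\eta>0$. There are a chain and real functions $\phi_j$ with $\phi_j^2=\mathbf 1_{J_j}/T$ such that*

$$
\sup_{q\in Q}\big\|\mathcal T_q(\phi_je_2)-\phi_j\,\mathbf n_q(\vartheta_j(q))\big\|<\eta,\qquad j=1,\dots,k .
$$

*Proof.* We use induction on $k$. The case $k=0$ is empty.

Apply the induction hypothesis, with a smaller tolerance, to the angles $\vartheta_j-\vartheta_k$ for $j<k$. This gives a chain $\mathcal T_q$ and functions $\phi_1,\dots,\phi_{k-1}$.

Let $\phi_k$ alternate between $\pm T^{-1/2}$ on $J_k$ and vanish elsewhere. As the alternation becomes faster, $\phi_k$ tends weakly to zero. The operators $\mathcal T_q-I$ are compact and norm-continuous in $q$, so

$$
\sup_{q\in Q}\|(\mathcal T_q-I)\phi_ke_2\|\to0 .
$$

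We can thus fix $\phi_k$ so that $\mathcal T_q(\phi_ke_2)$ is as close as we wish to $\phi_ke_2=\phi_k\mathbf n_q(0)$.

Now $\mathcal T_q(\phi_je_2)$ is close to $\phi_j\mathbf n_q(\vartheta_j-\vartheta_k)$ for every $j\le k$. Apply Lemma C.2 with $\omega=\vartheta_k$. ∎

### C.2 Proof of Theorem 5.1

**Step 1: The target response.** Choose $m$ so that $h(\gamma,\cdot)$ varies by at most $\varepsilon/2$ on every interval of length $1/m$, for all $\gamma$. Put $\vartheta_j(q)=\arcsin\sqrt{h(\gamma,j/m)}$. For any functions with $\phi_j^2=\mathbf 1_{J_j}/T$, define

$$
b_q^*=\sum_{j=1}^m\phi_j\,\mathbf n_q(\vartheta_j(q)).
$$

Then $\int_0^\tau b_q^{*\top}Gb_q^*\,ds=\tau/T$. In particular $\|b_0^*\|=1$. Substituting $s=\tau/T$ in (9) gives

$$
\mathcal E_q(b_q^*)=\frac12\int_0^1\frac{h(\gamma,\lceil ms\rceil/m)}{\Omega+s}\,ds .
$$

This is within $\varepsilon\mathcal I(\Omega)/2$ of $\frac12\int_0^1h(\gamma,s)\,ds/(\Omega+s)$, whatever the signs of the $\phi_j$.

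Next,

$$
\Omega\,\mathcal E_q(b)=\frac12\int_0^T\frac{u^2(e_1^\top b)^2}{1+\Omega^{-1}\int_0^\tau b^\top Gb\,ds}\,d\tau
$$

is Lipschitz on bounded subsets of $L^2$. The Lipschitz constant is uniform in $q\in Q$, in $\Omega\ge\Omega_0$ and in the dimension. Also $\Omega\,\mathcal I(\Omega)\ge\Omega_0\,\mathcal I(\Omega_0)>0$.

It therefore suffices to construct markets with correlation $\rho$, satisfying Assumption 2.1, whose response is orthogonal to $e_3$ and arbitrarily close to some $b_q^*$. In such a market $\Sigma^P=\|b_0\|^2$ is close to $1$. Dividing $P$ by $\sqrt{\Sigma^P}$ then normalizes the view and preserves the approximation.

**Step 2: Realizing the target.** Take a chain and functions $\phi_j$ from Lemma C.3 with $k=m$. Put $\phi=\sum_j\phi_j$. Then $\mathcal T_q(\phi e_2)$ is close to $b_q^*$.

The functions $e^{-k\tau}$, $k\ge1$, span a dense subspace of $L^2[0,T]$. With the chain fixed, the operators $\mathcal T_q$ are uniformly bounded. So we can choose a finite sum $\tilde\phi=\sum_kP_ke^{-k\tau}$ such that $\tilde\phi$ is close to $\phi$ and $\mathcal T_q(\tilde\phi e_2)$ is close to $b_q^*$.

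Take the passive market with factors $dX_k=-kX_k\,dt+dW_2$ and a view on $\sum_kP_kX_k(T)$. Include one more passive factor, $dX_0=-X_0\,dt+dW_1$, with $P_0=0$. After the chain is added, the response is $\mathcal T_q(\tilde\phi e_2)$.

**Step 3: Non-degeneracy.** Give each factor other than $X_0$, including each indicator, a new Brownian coordinate of its own. Add $\eta$ times the corresponding basis vector to its loading $\ell_k$ or to its direction $v_j$, and rescale each $v_j$ to unit length. Then build the market from these data as in Definition 4.1.

Its coefficients are continuous in $\eta$. For small $\eta>0$ its response therefore remains close to $b_q^*$.

The rows of $L$ are now linearly independent, so $\Sigma^X\succ0$. By (6), $\Theta$ is triangular with positive diagonal. The row space of $L$ contains $e_1$ and is orthogonal to $e_3$. Hence the response is orthogonal to $e_3$, and the projection of $\sigma^\top$ onto the row space is $\rho e_1$. The correlation of the market is thus exactly $\rho$. This proves (11).

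**Step 4: Property (a).** In the passive market, $S$ is a geometric Brownian motion driven by $W_1$ and $W_3$. The process $PX$ is driven by the other coordinates, so it is independent of $S$. By Lemma 4.2, adding the indicators preserves their joint law.

**Step 5: Property (b).** Suppose $h(1,\cdot)=0$. Then $\vartheta_j(0)=0$ for all $j$, so $b_0^*=\phi e_2$.

Let $\widehat W$ be the Brownian motion of the market from Step 3. For each $k\ge1$ used in Step 2, enlarge it by a new coordinate $\widehat W_k^{\circ}$, and append the factor

$$
dX_k^\circ=-kX_k^\circ\,dt+d\widehat W_2+\eta\,d\widehat W_k^\circ,\qquad X_k^\circ(0)=0 .
$$

These factors enter neither the price nor the drift of any other factor. So Assumption 2.1, the correlation $\rho$ and the response $b_q$ of the original view are all preserved.

Define a second view by $P^\circ X=\sum_kP_kX_k^\circ$, and call its response $b_q^\circ$. For small $\eta$, the function $b_0^\circ$ is close to $\tilde\phi e_2$. It is therefore close to $b_0^*$, and hence to $b_0$.

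The response is linear in the view. Lemma 3.2 applied to $P^\circ-P$, together with (16), gives

$$
\|b_q^\circ-b_q\|\le u^{-1}\|b_0^\circ-b_0\|\qquad\text{for all }q\in Q\text{ with }q<1 .
$$

Thus $b_q^\circ$ is close to $b_q^*$ for every finite $\gamma\in[1,\bar\gamma]$. By Step 1, the second view satisfies (11) after normalization.

The process $P^\circ X$ is driven by coordinates of $\widehat W$ orthogonal to $\sigma^\top$. It is therefore independent of the asset shocks, and $\sigma b_0^\circ=0$. The drift that conditioning on the view adds to returns is $\sigma k(t)$, with $k$ as in the last part of Appendix A.1, and this is zero. Finally, (4) gives $\Delta(1,\Omega)=0$. ∎

### C.3 Proofs of Corollaries 5.2 and 5.3

For Corollary 5.2, take $h(\gamma,s)=f(\gamma)$ in Theorem 5.1. For its second part, choose $f$ with $f(1)=0$ and $f=1$ on $[\gamma_0,\bar\gamma]$.

For Corollary 5.3, Theorem 3.3(2) shows that every attainable vector has the form (5). The set of vectors of this form is closed, because the measurable functions from $[0,1]$ to $[0,1]$ form a weak-* compact subset of $L^\infty$.

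Conversely, take such a function for each distinct $\gamma_i$. Approximate each in $L^1$ by a continuous function with values in $[0,1]$. Interpolate linearly in $\gamma$ between the $\gamma_i$, and extend by constants outside their range. Then apply Theorem 5.1 with a finite $\bar\gamma>\max_i\gamma_i$ and $\Omega_0=\min_i\Omega_i$. ∎
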